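\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{assumptions}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\mathcal{I}}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for scaled, inexact\\ and adaptive generalized FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate theorem of Rebegoldi and Calatroni for SAGE-FISTA, an inertial forward--backward method with variable metrics, inexact proximal steps and non-monotone backtracking. The proximal error is handled by one triangle inequality, applied to the square root of the usual energy. The resulting recursion telescopes, so neither a discrete Gronwall lemma nor a preliminary bound on the iterates is needed. The statement in the arXiv version of their paper requires three corrections, each of which we show to be necessary. Under the same hypotheses, our result implies the corrected statement and has a smaller error term.
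\end{abstract}

\section{Introduction}

Many variational models in imaging lead to a problem of the form
\begin{equation}\label{eq:problem}
\min_{x\in\Hi}\ F(x)\equiv f(x)+g(x),
\end{equation}
with $f$ and $g$ convex on a Hilbert space $\Hi$ and $f$ smooth. FISTA \cite{BT}, which descends from Nesterov's method \cite{N83}, solves it at the rate $\mathcal{O}(1/k^2)$ by taking proximal--gradient steps from extrapolated points. Chambolle and Pock \cite{CP} gave a version that converges linearly when either term is strongly convex, and Calatroni and Chambolle \cite{CC} allowed its step-size to grow as well as shrink. Inexact proximal steps were analyzed in \cite{SLB,VSBV}, and were combined with variable metrics in \cite{BRR}. The algorithm SAGE-FISTA of Rebegoldi and Calatroni has all these features, and \cite[Theorem 3.1]{RC} gives its convergence rate.

Much of the proof of that theorem is spent on the errors, following Schmidt, Le Roux and Bach \cite{SLB}. Expanding a square produces a cross term of the form $\sqrt{\epsilon_k}\,\|u^{(k)}\|$, where $\epsilon_k$ is the tolerance and $u^{(k)}$ depends on the new iterate. The recursion is then unrolled and used twice: first with a discrete Gronwall lemma to bound every $\|u^{(i)}\|$, and then to bound the function values. The same cross term occurs in the analysis of Catalyst by Lin, Mairal and Harchaoui \cite{LMH}. Proofs with purely additive errors are known, but they do not cover SAGE-FISTA. The method of Barr\'e, Taylor and Bach \cite{BTB} uses a dual certificate in its update, while Li and Wang \cite{LW} impose the stronger $\epsilon$-subdifferential criterion of \cite{VSBV}.

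\paragraph{Contribution and structure of the paper.}
We show that the cross term need not be formed. The energy is a function gap plus a squared distance, so its square root is the length of a vector in $\R\times\Hi$, and a proximal error displaces this vector by a known amount. For a normalized square root $r_k$ of the energy, the triangle inequality gives
\[
r_k\le\sqrt{1+\gamma_k}\;r_{k-1}+2\sqrt{\epsilon_k/\theta_k},
\]
where $\gamma_k$ measures the change of metric and $\theta_k$ is the rate. It remains only to sum. This replaces the inexact descent inequality \cite[Lemma 2.3]{RC}, and removes the Gronwall lemma \cite[Lemma 3.2]{RC}, the bound on the iterates and the second pass through the recursion. Only textbook facts on convex functions and projections are assumed.

The other ingredients are borrowed. The energy and the comparison point are those of \cite{BT,CP,RC}. We use Jensen's inequality as in \cite{LMH}, in place of the completion of squares that \cite{RC} quotes from \cite{CP}. The estimate of $\theta_k$ is Nesterov's argument \cite[Lemma 2.2.4]{N04}, also used in \cite{CC,RC}. Our treatment of the errors has precedents too. Rockafellar \cite{R} controls the errors of the non-accelerated proximal point method by the triangle inequality, taking the square root of an energy is classical for evolution equations \cite[Lemme A.5]{B}, and the potentials after an exact and an inexact step are compared, for another method, in \cite{CJJS}.

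Section \ref{sec:prelim} contains the setting and the triangle inequality. Section \ref{sec:main} recalls the algorithm and proves the theorem. The statement printed in \cite{RC} is false if read literally, and Section \ref{sec:compare} gives the corrections, with counterexamples. All references to \cite{RC} are to the arXiv text of January 2021; we have not compared it with the journal version.

\section{Problem setting and preliminaries}\label{sec:prelim}

\subsection{Notations}

The space $\Hi$ is a real Hilbert space with norm $\|\cdot\|$ and identity $\Id$, and $\preceq$ is the Loewner order. For a bounded, self-adjoint and coercive operator $D$, we put $\|x\|_D^2=\langle Dx,x\rangle$. The projection $P_{Y,D}$ onto a nonempty closed convex set $Y$ is taken in this norm, in which it is nonexpansive.

Let $|\cdot|$ be any norm induced by an inner product, and let $\phi-c|\cdot|^2$ be proper and convex, with $c\ge0$. We shall use the two standard inequalities
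\begin{align}
\phi((1-\alpha)x+\alpha z)&\le(1-\alpha)\phi(x)+\alpha\phi(z)-c\alpha(1-\alpha)|x-z|^2,&&\alpha\in[0,1],\label{eq:sc}\\
\phi(\hat x)+c|x-\hat x|^2&\le\phi(x),&&\text{if $\hat x$ minimizes $\phi$.}\label{eq:growth}
\end{align}

\subsection{Problem formulation and preliminary results}

As in \cite{RC}, we suppose that \eqref{eq:problem} has a solution $x^*$ and that
\begin{itemize}
\item $g:\Hi\to\R\cup\{\infty\}$ is proper, lower semicontinuous and strongly convex with modulus $\mu_g\ge0$;
\item on a closed convex set $Y\supseteq\dom g$, the function $f$ is strongly convex with modulus $\mu_f\ge0$ and has an $L_f$-Lipschitz gradient, where $L_f>0$ and $L_f\ge\mu_f$.
\end{itemize}
We write $\mu=\mu_f+\mu_g$, which may be zero. The next lemma is all that we need about inexact minimization.

\begin{Lemma}\label{lem:triangle}
Let $h-|\cdot|^2$ be proper and convex, let $\hat x$ minimize $h$, and suppose that $0\le h(\tilde x)\le h(\hat x)+\epsilon$. Then
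\[
\sqrt{h(\tilde x)+|\tilde x-w|^2}\le\sqrt{h(w)+\epsilon}+\sqrt{\epsilon},\qquad\forall\,w\in\dom h.
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:growth} at $w$ and at $\tilde x$, we have $h(\tilde x)+|\hat x-w|^2\le h(w)+\epsilon$ and $|\tilde x-\hat x|^2\le\epsilon$. Now apply the triangle inequality in $\R\times\Hi$ to
\[
\big(\sqrt{h(\tilde x)},\ \tilde x-w\big)=\big(\sqrt{h(\tilde x)},\ \hat x-w\big)+\big(0,\ \tilde x-\hat x\big).\qedhere
\]
\end{proof}

\section{SAGE-FISTA: description and convergence analysis}\label{sec:main}

The method uses self-adjoint operators $D_k$ and numbers $\eta_k$ such that
\begin{equation}\label{eq:metric}
\eta_{inf}\Id\preceq D_k\preceq\eta_k\Id,\qquad 0<\eta_{inf}\le\eta_k\le\eta_{sup},\qquad k\ge0.
\end{equation}
Thus $\mu_{f,k}=\mu_f/\eta_k$ and $\mu_{g,k}=\mu_g/\eta_k$ are strong convexity moduli of $f$ and $g$ in the $D_k$-norm. Given the step-size $\tau_k$ and the parameter $t_k$, we define
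\[
\tau_k'=\frac{\tau_k}{1+\tau_k\mu_{g,k}},\qquad q_k=\frac{\mu\tau_k'}{\eta_k},\qquad\omega_k=1-q_kt_k,\qquad\theta_k=\frac{\omega_0\omega_1\cdots\omega_k}{\tau_k't_k^2},
\]
so that
\begin{equation}\label{eq:moduli}
\frac1{\tau_k'}=\frac1{\tau_k}+\mu_{g,k},\qquad\frac{q_k}{\tau_k'}=\mu_{f,k}+\mu_{g,k},\qquad\frac{1-q_k}{\tau_k'}=\frac1{\tau_k}-\mu_{f,k}.
\end{equation}

\begin{algorithm}[H]
\caption{SAGE-FISTA \cite{RC}}\label{algo}
Fix $\rho\in(0,1)$, $\delta\in(0,1]$, $x^{(0)}=x^{(-1)}\in\Hi$, $\tau_0>0$ with $q_0<1$, and $t_0\ge1$ with $q_0t_0^2\le1$.

For $k=1,2,\ldots$, select $D_k$ and try $\tau_k=\rho^i\tau_{k-1}/\delta$ for $i=0,1,\ldots$, skipping any value for which $q_k\ge1$.

\medskip
\textsc{Step 1.} Let $t_k$ be the positive solution of
\begin{equation}\label{eq:t}
t_k(t_k-1)=\frac{\eta_k\tau_{k-1}'}{\eta_{k-1}\tau_k'}\,t_{k-1}^2\,(1-q_kt_k).
\end{equation}
\textsc{Step 2.} Put $y^{(k)}=P_{Y,D_k}(\bar y^{(k)})$, where
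\[
\bar y^{(k)}=x^{(k-1)}+\frac{t_{k-1}-1}{t_k}\,\frac{\omega_k}{1-q_k}\,\big(x^{(k-1)}-x^{(k-2)}\big).
\]
\textsc{Step 3.} Select $\epsilon_k\ge0$ and find $x^{(k)}$ with $h_k(x^{(k)})\le\min h_k+\epsilon_k$, where
\[
h_k(x)=f(y^{(k)})+\langle\nabla f(y^{(k)}),x-y^{(k)}\rangle+\frac{\|x-y^{(k)}\|_{D_k}^2}{2\tau_k}+g(x).
\]
\textsc{Step 4.} Accept the trial if $F(x^{(k)})\le h_k(x^{(k)})$.
\end{algorithm}

\begin{Remark}
This is \cite[Algorithm 1]{RC}, with the following conventions.
\begin{itemize}
\item Our $\eta_k$ is their $\eta_{sup}^k$, indexed as in their proofs, where it bounds $D_k$.
\item For $\mu>0$, the fraction in \eqref{eq:t} is their $q_{k-1}/q_k$. For $\mu=0$ they use $\tau_{k-1}/\tau_k$. This is the choice $\eta_k\equiv\eta_{sup}$, which is admissible and affects nothing else when $\mu=0$.
\item Their acceptance test is the strict form of \textsc{Step 4}, which forces $q_k<1$ by the strong convexity of $f$. The bounds \eqref{eq:rate} and \eqref{eq:theta} below use only that accepted steps satisfy $q_k<1$ and \textsc{Step 4}, so they hold for either test. So does the step-size bound, unless a trial returns $x^{(k)}=y^{(k)}$. In that case the strict test reads $0<0$ and its loop may fail to terminate.
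\end{itemize}
\end{Remark}

\begin{Lemma}\label{lem:scalar}
For all $k\ge0$ we have $t_k\ge1$, $q_kt_k^2\le1$ and $0<\omega_k\le1-q_k$. Moreover,
\begin{equation}\label{eq:ratio}
\eta_k\theta_k=\Big(1-\frac1{t_k}\Big)\eta_{k-1}\theta_{k-1},\qquad\forall\,k\ge1.
\end{equation}
\end{Lemma}

\begin{proof}
For $k=0$, note that $q_0t_0\le\sqrt{q_0}<1$. For $k\ge1$, the value $t_k\le1$ would make the left side of \eqref{eq:t} nonpositive and the right side positive. Hence $t_k>1$, and then $0<\omega_k\le1-q_k$. Multiplying \eqref{eq:t} by $q_k$ gives $q_kt_k^2=(1-\omega_k)+\omega_kq_{k-1}t_{k-1}^2$, which is at most $1$ by induction. Dividing \eqref{eq:t} by $t_k^2$ gives \eqref{eq:ratio}.
\end{proof}

\subsection{Convergence rates}

The variation of the metric is restricted as in \cite{RC}.

\begin{assumptions}\label{ass}
There are summable numbers $\gamma_k\ge0$ such that $D_k\preceq(1+\gamma_k)D_{k-1}$ and $\eta_k\le(1+\gamma_k)\eta_{k-1}$ for all $k\ge1$.
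\end{assumptions}

We set $\gamma=\prod_{k\ge1}(1+\gamma_k)\le\exp(\sum_k\gamma_k)<\infty$ and $e_k=\epsilon_k/\theta_k$. We also define $u^{(k)}$ and $r_k\ge0$ by
\[
u^{(k)}=x^{(k)}-x^*+(t_k-1)\big(x^{(k)}-x^{(k-1)}\big),\qquad
\theta_kr_k^2=F(x^{(k)})-F(x^*)+\frac{\|u^{(k)}\|_{D_k}^2}{2\tau_k't_k^2}.
\]

\begin{Lemma}\label{lem:step}
If Assumption \ref{ass} holds and $x^{(0)}\in\dom g$, then
\begin{equation}\label{eq:step}
r_k\le\sqrt{(1+\gamma_k)r_{k-1}^2+e_k}+\sqrt{e_k},\qquad\forall\,k\ge1.
\end{equation}
\end{Lemma}

\begin{proof}
After translating the variable and subtracting a constant from $f$, we may assume $x^*=0$ and $F(x^*)=0$. Fix $k$ and use the norm $|x|^2=\|x\|_{D_k}^2/(2\tau_k')$. By \eqref{eq:moduli} and the strong convexity of $f$ and $g$, the functions $h_k-|\cdot|^2$ and $F-q_k|\cdot|^2$ are convex, and
\begin{equation}\label{eq:model}
h_k(x)\le F(x)+(1-q_k)|y^{(k)}-x|^2\le F(x)+(1-q_k)|\bar y^{(k)}-x|^2,\qquad\forall\,x\in\dom g.
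\end{equation}
The second inequality holds because the projection is nonexpansive and $\dom g\subseteq Y$.

Let $w=(1-1/t_k)x^{(k-1)}\in\dom g$ and $\sigma=\omega_k/(1-q_k)\in(0,1]$. The definitions of $u^{(k)}$ and $\bar y^{(k)}$ say that
\[
t_k(x^{(k)}-w)=u^{(k)},\qquad t_k(\bar y^{(k)}-w)=(1-\sigma)x^{(k-1)}+\sigma u^{(k-1)}.
\]
Since $0\le F(x^{(k)})\le h_k(x^{(k)})$ by \textsc{Step 4}, the first identity and Lemma \ref{lem:triangle} give
\begin{equation}\label{eq:half}
\sqrt{\theta_k}\,r_k=\sqrt{F(x^{(k)})+|x^{(k)}-w|^2}\le\sqrt{h_k(w)+\epsilon_k}+\sqrt{\epsilon_k}.
\end{equation}

To bound $h_k(w)$, apply \eqref{eq:sc} to $F$ and Jensen's inequality to the second identity. As $(1-q_k)(1-\sigma)=q_k(t_k-1)$, we obtain
\begin{align*}
F(w)&\le\Big(1-\frac1{t_k}\Big)F(x^{(k-1)})-\frac{q_k(t_k-1)}{t_k^2}|x^{(k-1)}|^2,\\
(1-q_k)|\bar y^{(k)}-w|^2&\le\frac{\omega_k}{t_k^2}|u^{(k-1)}|^2+\frac{q_k(t_k-1)}{t_k^2}|x^{(k-1)}|^2.
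\end{align*}
The last terms cancel in the sum. By \eqref{eq:model}, \eqref{eq:ratio}, the definition of $\theta_k$ and Assumption \ref{ass},
\[
h_k(w)\le\frac{\theta_k}{\theta_{k-1}}\left(\frac{\eta_k}{\eta_{k-1}}F(x^{(k-1)})+\frac{\|u^{(k-1)}\|_{D_k}^2}{2\tau_{k-1}'t_{k-1}^2}\right)\le(1+\gamma_k)\theta_kr_{k-1}^2.
\]
Insert this in \eqref{eq:half} and divide by $\sqrt{\theta_k}$.
\end{proof}

\begin{Theorem}\label{thm}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{algo} satisfy, for all $k\ge1$,
\begin{equation}\label{eq:rate}
F(x^{(k)})-F(x^*)\le\gamma\,\theta_k\left(r_0+2\sum_{i=1}^k\sqrt{\frac{\epsilon_i}{\theta_i}}\right)^2,
\end{equation}
where
\[
r_0^2=\frac1{\omega_0}\left(\frac12\|x^{(0)}-x^*\|_{D_0}^2+\tau_0't_0^2\big(F(x^{(0)})-F(x^*)\big)\right).
\]
If $\tau_{min}>0$ is any lower bound for $\tau_0,\ldots,\tau_k$, then
\begin{equation}\label{eq:theta}
\theta_k\le\frac{\eta_{sup}}{\eta_{inf}}\min\left\{\Big(1-\sqrt{\frac{\mu\tau_{min}}{\eta_{sup}+\mu_g\tau_{min}}}\Big)^k\Big(\frac1{\tau_0}-\mu_{f,0}\Big),\ \frac4{(k+2)^2}\Big(\frac1{\tau_{min}}-\frac{\mu_f}{\eta_{sup}}\Big)\right\}.
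\end{equation}
One may always take $\tau_{min}=\min\{\tau_0,\rho\eta_{inf}/L_f\}$.
\end{Theorem}

\begin{proof}
\emph{Function values.} If $x^{(0)}\notin\dom g$, then $r_0=\infty$ and \eqref{eq:rate} is trivial. Otherwise, \eqref{eq:step} gives $r_i\le\sqrt{1+\gamma_i}\,r_{i-1}+2\sqrt{e_i}$. Dividing by $\prod_{j=1}^i\sqrt{1+\gamma_j}\in[1,\sqrt\gamma]$ and summing, we get $r_k\le\sqrt\gamma\,(r_0+2\sum_{i=1}^k\sqrt{e_i})$. Since $F(x^{(k)})-F(x^*)\le\theta_kr_k^2$, this proves \eqref{eq:rate}.

\emph{Decay of $\theta_k$.} Put $a_i=\eta_i\theta_i$ and $\Lambda=\eta_{sup}/\tau_{min}-\mu_f$. For $0\le i\le k$, Lemma \ref{lem:scalar} and \eqref{eq:moduli} give
\[
t_i^2\theta_i\le\frac{\omega_i}{\tau_i'}\le\frac1{\tau_i}-\mu_{f,i},\qquad
\frac1{t_i^2}\ge q_i=\frac{\mu}{\eta_i/\tau_i+\mu_g}\ge\frac{\mu\tau_{min}}{\eta_{sup}+\mu_g\tau_{min}}.
\]
By \eqref{eq:ratio} we have $a_k=\eta_0\theta_0\prod_{i=1}^k(1-1/t_i)$, and the first bound in \eqref{eq:theta} follows. Also $t_i^2a_i\le\eta_i/\tau_i-\mu_f\le\Lambda$. Hence $a_0\le\Lambda$ and, for $1\le i\le k$,
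\[
\frac1{\sqrt{a_i}}-\frac1{\sqrt{a_{i-1}}}=\frac{1-\sqrt{1-1/t_i}}{\sqrt{a_i}}\ge\frac1{2t_i\sqrt{a_i}}\ge\frac1{2\sqrt\Lambda}.
\]
Summing gives $a_k\le4\Lambda/(k+2)^2$, which yields the second bound.

\emph{Step-sizes.} A trial with $\tau_k<\eta_{inf}/L_f$ has $\tau_k\mu_{f,k}<1$, that is, $q_k<1$. It also passes \textsc{Step 4}, because for $x,y\in Y$
\[
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac{L_f}2\|x-y\|^2\le\frac{L_f}{2\eta_{inf}}\|x-y\|_{D_k}^2.
\]
So the accepted $\tau_k$ either equals $\tau_{k-1}/\delta\ge\tau_{k-1}$ or is at least $\rho\eta_{inf}/L_f$.
\end{proof}

In particular, if $x^{(0)}\in\dom g$ and $\sum_i\sqrt{\epsilon_i/\theta_i}<\infty$, then the function values converge at the rate $\mathcal{O}(1/k^2)$, and linearly when $\mu>0$.

\begin{Remark}
Let $E_1=\sum_{i=1}^k\sqrt{e_i}$ and $E_2=\sum_{i=1}^ke_i$. By \eqref{eq:step}, the numbers $s_i=r_i/\prod_{j=1}^i\sqrt{1+\gamma_j}$ satisfy $s_i\le(s_{i-1}^2+e_i)^{1/2}+\sqrt{e_i}$. Since $\sqrt{(a+b)^2+e}\le\sqrt{a^2+e}+b$ for $a,b,e\ge0$, induction gives the sharper bound
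\[
F(x^{(k)})-F(x^*)\le\gamma\,\theta_k\Big(\sqrt{r_0^2+E_2}+E_1\Big)^2.
\]
\end{Remark}

\section{Comparison with the original statement}\label{sec:compare}

In our indexing, \cite[Theorem 3.1]{RC} asserts that, for $k\ge1$,
\begin{multline}\label{eq:old1}
F(x^{(k)})-F(x^*)\le\gamma\theta_k\bigg(\sqrt{\frac{\omega_0}2}\,\|x^{(0)}-x^*\|_{D_0}+\sqrt{\tau_0't_0^2\omega_0\big(F(x^{(0)})-F(x^*)\big)}\\
+2\sqrt\gamma\,E_1+\sqrt{E_2}\bigg)^2
\end{multline}
and
\begin{equation}\label{eq:old2}
\theta_k\le\frac{\eta_{sup}}{\eta_{inf}}\min\left\{\Big(1-\sqrt{\frac{\mu\rho}{L_f\eta_{sup}+\mu_g\rho}}\Big)^k\Big(\frac1{\tau_0}-\mu_{f,0}\Big),\ \frac4{(k+1)^2}\sqrt{\frac{L_f}\rho-\frac{\mu_f}{\eta_{sup}}}\right\}.
\end{equation}
The argument given there leads to these bounds only after three corrections.
\begin{enumerate}
\item[(a)] Both occurrences of $\omega_0$ in \eqref{eq:old1} should be $1/\omega_0$, because $\prod_{i=1}^k\omega_i=\omega_0^{-1}\prod_{i=0}^k\omega_i$. Nothing changes when $\mu=0$.
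\item[(b)] The bound \eqref{eq:old2} presupposes $\tau_i\ge\rho/L_f$. This holds if $\tau_0\ge\rho/L_f$ and $\eta_{inf}\ge1$. In general $\rho/L_f$ must be replaced by a valid $\tau_{min}$.
\item[(c)] The last square root in \eqref{eq:old2} should be removed. It belongs to a bound on $\sqrt{\theta_k}$.
\end{enumerate}

Theorem \ref{thm} implies the corrected statement. Indeed, $r_0$ is at most the sum of the first two terms in the corrected bracket of \eqref{eq:old1}, and $2E_1\le2\sqrt\gamma E_1+\sqrt{E_2}$. For $\tau_{min}=\rho/L_f$, the bound \eqref{eq:theta} is the corrected \eqref{eq:old2}, with $k+1$ improved to $k+2$.

None of the corrections can be omitted. Take $\Hi=Y=\R^2$ and
\[
f(x)=\frac{L_f}2x_2^2,\qquad g(x)=\frac12\|x\|^2,\qquad x^{(0)}=(1,0),
\]
so that $\mu_f=0$, $\mu_g=1$ and $x^*=0$. Let $D_k=\Id$, $\eta_{inf}=\eta_{sup}=\gamma=\delta=t_0=1$, $\epsilon_k=0$ and $\tau_0=\tau$. The first trial returns $x^{(1)}=x^{(0)}/(1+\tau)$. It passes even the strict test, since $f$ and $\nabla f$ vanish on the first axis. Therefore
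\[
\tau_1=\tau,\qquad\omega_0=\frac1{1+\tau},\qquad\theta_0=\frac1\tau,\qquad t_1(t_1-1)=1-\frac{\tau t_1}{1+\tau},\qquad\theta_1=\frac{1-1/t_1}{\tau}.
\]
\begin{enumerate}
\item[(a)] We have $\theta_1=\theta_0\omega_1/t_1^2\le1/(\tau(1+\tau))$ and $\tau_0'<1$. For $k=1$, the right side of \eqref{eq:old1} is thus at most $2\theta_1\omega_0\le2/(\tau(1+\tau)^2)$. The left side is $1/(2(1+\tau)^2)$, so \eqref{eq:old1} fails for $\tau>4$.
\item[(b)] For $\tau=1/5$ we get $t_1=3/2$ and $\theta_1=5/3$, whatever $L_f$ is. Both entries of the minimum in \eqref{eq:old2} tend to $0$ as $L_f\to0$, with or without the last square root.
\item[(c)] For $\tau=\rho/L_f=1/16$ we get $t_1>3/2$ and $\theta_1>16/3$, whereas the second entry in \eqref{eq:old2} equals $4$.
\end{enumerate}

\section{Conclusions and outlook}

The convergence rate of SAGE-FISTA follows from a triangle inequality for the proximal error, Jensen's inequality for the extrapolation, and two telescoping sums. Lemma \ref{lem:triangle} makes no reference to the inertial parameters. It may therefore also shorten the analysis of other accelerated methods whose subproblems are solved to a prescribed accuracy in function value.

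\end{document}
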